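# Dense Gaussian variational inference at the cost of mean-field

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for black-box variational inference with dense Gaussians are worse than those for the mean-field family by nearly a factor of the dimension $d$. We show that this factor disappears if the covariance need not be written down. For a smooth, strongly log-concave target with condition number $\kappa$, we find a dense Gaussian whose ELBO is within $\epsilon$ of optimal using $\widetilde O(\kappa^{9/2}d/\epsilon)$ gradients and Hessian-vector products. Earlier bounds are of order $d^2/\epsilon$. The covariance factor is returned as a linear operator, from which one can draw exactly. The dependence on $d/\epsilon$ is optimal up to logarithms, even for the mean-field family. At a fixed accuracy per coordinate, the number of queries does not depend on $d$, whereas every method that returns an explicit covariance needs $\Omega(d)$. We also give a dimension-free method that uses only gradients, in which injected noise replaces the entropy.

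## 1 Introduction

Consider a model $p(z,x)$ with latent variables $z\in\mathbb R^d$, and write $V(z)=-\log p(z,x)$. Gaussian variational inference (VI) looks for the distribution $q=\mathcal N(m,\Sigma)$ that minimizes the negative evidence lower bound (ELBO),

$$f(m,\Sigma):=\underbrace{\mathbb E_{z\sim q}V(z)}_{l(m,\Sigma)}\ \underbrace{-\tfrac12\log\det\Sigma}_{h(\Sigma)}.\tag{1}$$

Up to a constant, this is the KL divergence from $q$ to the posterior. We denote the minimizer by $q^*=\mathcal N(m^*,\Sigma^*)$ and the minimum by $f^*$.

Domke, Garrigos and Gower [1] proved that stochastic gradient methods solve this problem. Suppose $V$ is $\mu$-strongly convex and $M$-smooth, and let $\kappa=M/\mu$. Their methods reach squared parameter error $\epsilon/\mu$ with $O(\kappa^2d^2/\epsilon)$ gradients.

One factor of $d$ appears because the error is summed over coordinates. The other comes from the noise of the reparameterization estimator, whose bound is sharp [2]. For diagonal covariances, this second factor drops to $\log d$ [3]. The gap is also seen in practice, and it is a main reason for accepting mean-field or other restricted families [4].

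Does the dense family really require this extra factor? We show that it does not. Throughout, a *query* is a pair $(z,v)$, and it returns $V(z)$, $\nabla V(z)$ and $\nabla^2V(z)v$. With automatic differentiation, this costs a small multiple of one gradient [5].

> **Central contributions (informal).** Let $V$ be smooth and strongly convex.
>
> - With $\widetilde O(\kappa^{9/2}d/\epsilon)$ queries, and $O(d)$ arithmetic per query, one can find a dense Gaussian with expected ELBO gap at most $\epsilon$ (Thm. 10). Its mean is explicit. Its covariance factor is an operator applied through further queries, and a draw costs $\widetilde O(\kappa^{5/2})$ queries, amortized over a batch.
> - The same budget gives explicit estimates of all means and marginal standard deviations of $q^*$ (Cor. 11).
> - Order $d/\epsilon$ queries are necessary up to logarithms, even to find the mean of the best *mean-field* Gaussian. An explicit covariance needs $\Omega(d)$ queries even when $\epsilon$ is a small multiple of $d$, where our method needs $O(1)$ (Thm. 13).
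> - With gradients alone, $\widetilde O(\kappa^2(d/\epsilon)^2)$ evaluations give the same summaries and approximate draws from $q^*$ (Thm. 9).

Both query bounds depend on $d$ and $\epsilon$ only through $\epsilon/d$, the error per coordinate. This is a natural scale, since for a product of identical non-Gaussian factors the KL divergence of $q^*$ itself is proportional to $d$.

The main theorem is proved in three steps.

1. We establish *structural properties* showing that moving $\Sigma$ toward the inverse of the expected Hessian decreases the gap geometrically.
2. We build two *matrix-free estimators*. One estimates that inverse and is always positive definite. The other produces many weakly correlated draws at roughly the cost of one.
3. We prove an *optimization* guarantee under a noise bound with no dimensional multiplier, which these estimators satisfy.

### 1.1 Related work

The table lists leading terms without logarithms. Here $\epsilon$ bounds either the ELBO gap or $\mu$ times a squared distance to the optimum. The gap controls the distance, by (4) below. Published rates often contain a factor such as $\mu\operatorname{tr}\Sigma^*$, which we replace by its worst case $d$. A full Hessian counts as $d$ queries.

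| Method | Family | Queries |
|---|---|---|
| Reparameterization SGD [1, 6] | dense | $\kappa^2d^2/\epsilon$ |
| Hessian-based SGD [7, 8] | dense | $\kappa d^2/\epsilon$ |
| Natural gradient [9] | dense | $\kappa^4d^2/\epsilon$ |
| Reparameterization SGD [3] | mean-field | $\kappa^2d/\epsilon$ |
| **Theorem 10** | dense, implicit factor | $\kappa^{9/2}d/\epsilon$ |

The bound of [9] also holds with an affine-invariant condition number. Park, Jang and Chen [10] accelerate dense VI when the Hessian varies little, still with at least $d$ queries. They also prove a $\kappa^{1-o(1)}$ lower bound.

The closest algorithmic precedent is metric Gaussian VI [11], which stores its covariance implicitly. It substitutes a Fisher metric at the mean for the expected Hessian, so its fixed point is generally not $q^*$. Low-rank-plus-diagonal schemes [12] restrict the family instead.

We borrow the fixed-point equation for $\Sigma^*$ from Opper and Archambeau [13] and the stochastic Neumann recursion from LiSSA [14]. Recycling noise through random signs is the idea behind Flipout [15]. To our knowledge, the positivity in Theorem 3, the correlation bound in Theorem 4, and the resulting upper bounds are new.

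## 2 Properties of the dense VI problem

Proofs of all numbered statements are in the Appendix.

### 2.1 Structural properties and assumptions

We assume that $V$ is $C^2$ and that a starting point $m_0$ is given, with

$$\mu I\preceq\nabla^2V(z)\preceq MI\ \text{ for all }z,\qquad \|\nabla V(m_0)\|^2\le Md,\tag{2}$$

where $0<\mu<M$. Gradient descent finds such an $m_0$, because a step of size $1/M$ contracts $\|\nabla V\|$ by a factor $1-1/\kappa$.

For $q=\mathcal N(m,\Sigma)$, define

$$g=\mathbb E_q\nabla V,\qquad H=\mathbb E_q\nabla^2V,\qquad D=\operatorname{tr}(H\Sigma)+\operatorname{tr}(H^{-1}\Sigma^{-1})-2d.\tag{3}$$

We use two known facts. First, $g=0$ and $H=\Sigma^{-1}$ at the optimum [13]. Second, $f$ is $\mu$-strongly convex as a function of $(m,\Sigma^{1/2})$ [1], so

$$f(m,\Sigma)-f^*\ge\frac\mu2\Big(\|m-m^*\|^2+\|\Sigma^{1/2}-(\Sigma^*)^{1/2}\|_F^2\Big).\tag{4}$$

The quantity $D$ measures the failure of the equation $\Sigma=H^{-1}$. Together with $g$, it controls the gap.

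**Lemma 1.** For every $(m,\Sigma)$, we have $f(m,\Sigma)-f^*\le\|g\|^2/(2\mu)+D$.

For symmetric $X$, let $\|X\|_\Sigma^2=\operatorname{tr}(X\Sigma^{-1}X)$. The objective has a quadratic upper bound in this norm.

**Lemma 2.** If $\Sigma\succeq I/(4M)$ and $\Delta\succeq-\Sigma/2$, then

$$f(m+v,\Sigma+\Delta)\le f(m,\Sigma)+\langle g,v\rangle+\tfrac12\langle H-\Sigma^{-1},\Delta\rangle+\tfrac M2\|v\|^2+3M\|\Delta\|_\Sigma^2.$$

### 2.2 Matrix-free estimators

We first need an estimator of $H^{-1}$ that can serve as a covariance. Let $H_1,\dots,H_L$ be independent symmetric random matrices with mean $H$ and spectrum in $[\mu,M]$. The recursion

$$W_0=I,\qquad W_k=I+(I-H_k/M)W_{k-1}$$

makes $W_L/M$ nearly unbiased for $H^{-1}$ [14]. But its factors do not commute, and nothing ensures that its symmetric part is positive. A particular average along the recursion repairs this. With $\rho=1-1/\kappa$ and $a_k=(1-\rho^2)\rho^{2(L-k)}$, set

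$$S=\frac1{2M}\Big(I+\sum_{k=0}^La_k\,(W_k+W_k^\top-I)\Big).\tag{5}$$

**Theorem 3.** Let $\sigma\in(0,1]$ and $L=\lceil\kappa\log(4/\sigma)\rceil$. There is a polynomial $P$, depending only on $\mu,M,\sigma$ and of degree $r=O(\sqrt\kappa\log(2\kappa/\sigma))$, such that $R=P(S)$ satisfies

$$\frac1{4M}I\preceq R^2\preceq\frac1\mu I\quad\text{always},\qquad(1-\sigma)H^{-1}\preceq\mathbb ER^2\preceq H^{-1}.$$

A product $Rv$ takes at most $2rL$ products with the matrices $H_k$.

Our covariance will be a weighted average of many matrices $R^2$. It therefore has a wide factor $C=[C_1,\dots,C_n]$ with $d\times d$ blocks, and $\Sigma=\sum_jC_jC_j^\top$. A single draw $m+Cu$ must apply every block. The following procedure obtains $b$ draws from the same $n$ applications.

**Sample$(m,C,b)$.** Let $N$ be the least power of two with $N\ge n$, and let $\chi\in\{\pm1\}^{N\times N}$ be the Walsh–Hadamard matrix.

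1. Draw independent $u_1,\dots,u_n\sim\mathcal N(0,I)$, and compute the vectors $C_ju_j$.
2. Compute $y_a=\sum_{j\le n}\chi_{aj}C_ju_j$ for all $a\le N$, by the fast Hadamard transform.
3. Return $z_i=m+\theta_iy_{a_i}$ for $i\le b$, with independent uniform $\theta_i\in\{\pm1\}$ and $a_i\in\{1,\dots,N\}$.

These draws are dependent. If no block dominates, the dependence costs at most a factor of two in variance, for every integrand.

**Theorem 4.** Suppose $C_jC_j^\top\preceq\Sigma/b$ for all $j$. Call Sample $L$ times independently, let $z_{ik}$ be output $i$ of call $k$, and put $Z_i=(z_{i1},\dots,z_{iL})$. Then each $Z_i$ consists of $L$ independent draws from $\mathcal N(m,\Sigma)$. For every square-integrable $\Phi$ with values in a Euclidean space,

$$\operatorname{Var}\Big[\frac1b\sum_{i=1}^b\Phi(Z_i)\Big]\le\frac2b\operatorname{Var}[\Phi(Z_1)].$$

The same holds for $\Phi(Z_i,\iota_i)$, where the $\iota_i$ are i.i.d. and independent of the draws.

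### 2.3 Challenges for optimization

An update that passes the old covariance operator through a nonlinear map multiplies the cost of applying it. Over many iterations, that cost becomes exponential. We therefore use an update that only rescales old blocks and appends new ones.

We also need a different noise condition from the quadratic bound of [1], whose multiplier is of order $d$ for the estimators studied there.

**Definition 5.** A random pair $(\hat g,\hat S)$ is a **relatively bounded estimator** at $(m,\Sigma)$ with level $\sigma$ if $\hat S\succeq I/(4M)$ always and

$$\mathbb E\hat g=g,\qquad \mathbb E\|\hat g-g\|^2\le\sigma\mu(2d+D),$$

$$(1-\sigma)H^{-1}\preceq\mathbb E\hat S\preceq H^{-1},\qquad \mathbb E\|\hat S-\mathbb E\hat S\|_\Sigma^2\le\frac\sigma\mu(2d+D).$$

Theorems 3 and 4 will give level $2/b$ from a batch of size $b$, in any dimension.

## 3 Stochastic optimization with rectangular factors

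We analyze two methods. The first will be implemented with a wide factor and attains the optimal dependence on $d/\epsilon$. The second uses a factor that can be narrow, and needs only gradients.

### 3.1 Stochastic covariance averaging

**Definition 6.** Starting from $m_0$ and $\Sigma_0=I/(4M)$, *covariance averaging* with stepsize $\eta$ iterates

$$m_{t+1}=m_t-\frac\eta\mu\hat g_t,\qquad\Sigma_{t+1}=(1-\eta)\Sigma_t+\eta\hat S_t.$$

**Theorem 7.** Assume (2) and take $\eta=1/(48\kappa)$. Suppose that, given the past, $(\hat g_t,\hat S_t)$ is relatively bounded at $(m_t,\Sigma_t)$ with level $\sigma\le1/8$. Then

$$\mathbb Ef(m_T,\Sigma_T)-f^*\le6\kappa d\,e^{-T/(192\kappa)}+8\sigma d.$$

### 3.2 Stochastic gradient descent with injected noise

For a square factor $C$, a gradient step of size $\gamma$ on $h$ adds about $2\gamma I$ to $CC^\top$. Gaussian noise has the same effect in expectation, as in the theory of Wishart processes [16]. Unlike the entropy, noise still makes sense when $C$ has fewer than $d$ columns.

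**Definition 8 (Noisy-SGD).** Start from $m_0$ and $C_0=0\in\mathbb R^{d\times n}$. At step $t$, draw $u_t$ uniformly from $\{\pm1\}^n$ and a standard Gaussian matrix $\Xi_t\in\mathbb R^{d\times n}$. With $\pi_t=\nabla V(m_t+C_tu_t)$, set

$$m_{t+1}=m_t-\gamma\pi_t,\qquad C_{t+1}=C_t-\gamma\pi_tu_t^\top+\sqrt{2\gamma/n}\;\Xi_t.$$

**Theorem 9.** Assume (2). Let $n\ge4\kappa$, $\gamma=1/(\mu n^2)$ and $T\ge2n^2\log n$. The output can be coupled with a matrix $C^\circ$ whose columns are independent $\mathcal N(0,\Sigma^*/n)$ vectors, so that

$$\mu\,\mathbb E\big[\|m_T-m^*\|^2+\|C_T-C^\circ\|_F^2\big]\le\frac{31\kappa d}n.$$

Thus the columns of $\sqrt n\,C_T$ approximate centered independent draws from the *dense* optimum. The mean squared error per coordinate is $O(\kappa/(\mu n))$, however large $d$ is.

## 4 Solving dense VI with provable guarantees

We now insert the estimators of Section 2.2 into covariance averaging.

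**Algorithm 1.** Given $b$ and $T$, set $\eta=1/(48\kappa)$ and $\sigma=2/b$, and take $L$ and $P$ from Theorem 3. Start with $m=m_0$ and a factor $C$ made of $b$ blocks equal to $(4Mb)^{-1/2}I$. Repeat $T$ times:

1. Call Sample$(m,C,b)$ independently $L$ times, obtaining points $z_{ik}$.
2. For each $i\le b$, store $z_{i1},\dots,z_{iL}$. These define an operator $R_i$ through Theorem 3, with $H_k=\nabla^2V(z_{ik})$.
3. Set $m\leftarrow m-\dfrac{\eta}{\mu bL}\sum_{i,k}\nabla V(z_{ik})$.
4. Set $C\leftarrow\big[\sqrt{1-\eta}\,C,\ \sqrt{\eta/b}\,R_1,\dots,\sqrt{\eta/b}\,R_b\big]$.

No $d\times d$ matrix is formed. A block is stored as one scalar and $L$ points.

**Theorem 10 (Matrix-free dense VI).** Assume (2). Let $0<\epsilon\le d$ and $\Lambda=\log(12\kappa d/\epsilon)$. With $b=\lceil32d/\epsilon\rceil$ and $T=\lceil192\kappa\Lambda\rceil$, the output of Algorithm 1 satisfies

$$\mathbb Ef(m,CC^\top)-f^*\le\epsilon.$$

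Every run makes at most

$$Q=O\big(\kappa^{9/2}\Lambda^5\,d/\epsilon\big)$$

queries, performs $O(dQ)$ other operations, and stores $O(\kappa^2\Lambda^2d/\epsilon)$ vectors of length $d$. Afterwards, a product with $C$ or $C^\top$, or a batch of $b$ draws satisfying Theorem 4, costs $O(\kappa^{5/2}\Lambda^3b)$ queries.

The usual output of mean-field VI is a list of means and standard deviations. Both of our methods give that list explicitly for the dense optimum. Let $s^*_i=\sqrt{\Sigma^*_{ii}}$.

**Corollary 11 (Marginals).** Assume (2) and $0<\epsilon\le d$. Obtain $(\hat m,\hat s)$ in either of the following ways.

- Run Algorithm 1 as in Theorem 10. Let $\hat m=m$, and let $\hat s_i^2$ be the average of $(z-m)_i^2$ over one call of Sample.
- Run Noisy-SGD as in Theorem 9, with $n=\lceil31\kappa d/\epsilon\rceil$. Let $\hat m=m_T$, and let $\hat s_i$ be the norm of row $i$ of $C_T$.

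Then $\mu\,\mathbb E\big[\|\hat m-m^*\|^2+\|\hat s-s^*\|^2\big]\le5\epsilon$.

Theorem 10 also extends to merely log-concave targets and to data subsampling.

**Corollary 12.**

(a) Suppose (2) holds with $\mu=0$, and that an optimum exists with $\mathbb E_{q^*}\|z-m_0\|^2\le\Gamma$. An expected gap of at most $3\epsilon/2$ can be reached at the cost given in Theorem 10 for $\kappa=1+M\Gamma/\epsilon$. This number of queries depends only on $M\Gamma/d$ and $\epsilon/d$.

(b) Suppose (2) holds and $V=\frac1J\sum_{j\le J}V_j$, where every $V_j$ satisfies the same Hessian bounds. Then Theorem 10 holds with queries to single terms $V_j$, plus $T$ full gradients.

Finally, the dependence on $d/\epsilon$ is optimal, and the implicit representation is necessary.

**Theorem 13 (Lower bounds).** Consider a randomized adaptive algorithm making at most $N$ queries.

(a) Let $2\le N\le2^{d-3}$, and suppose the algorithm returns a vector $\hat m$. There is a target with $\frac12I\preceq\nabla^2V\preceq\frac32I$ and $\nabla V(0)=0$ such that

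$$\mathbb E\|\hat m-m^*\|^2\ge\frac{c\,d}{N\log^8N},$$

where $c>0$ is universal. This holds even if queries return all derivatives. It also holds if $m^*$ is the mean of the best diagonal Gaussian.

(b) Let $d$ be even and $N\le d/16$. Suppose the algorithm returns $(\hat m,\hat\Sigma)$ as a function of the answers and its own randomness. There is a centered Gaussian target with $I\preceq\nabla^2V\preceq2I$ such that $\mathbb Ef(\hat m,\hat\Sigma)-f^*\ge d/200$.

By (4), part (a) matches Theorem 10 up to logarithms for every fixed $\kappa\ge3$, unless $\epsilon$ is exponentially small in $d$.

## 5 Discussion

The saving in arithmetic is larger than the saving in queries. If a query takes $O(d)$ time and $\kappa$ is fixed, Algorithm 1 runs in time $\widetilde O(d^2/\epsilon)$. The corresponding bound for proximal SGD [1] is $O(d^4/\epsilon)$.

The main weakness is the exponent of $\kappa$, which we do not expect to be optimal. Theorem 10 improves on the $\kappa d^2/\epsilon$ query bound only when $d$ exceeds $\kappa^{7/2}$, up to logarithms. Some polynomial dependence on $\kappa$ is to be expected from [10]. Whether $\widetilde O(\kappa d/\epsilon)$ queries suffice remains open.

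The output of Algorithm 1 needs continued access to the model, and it saves memory only when $\epsilon\gg\kappa^2\Lambda^2$. Noisy-SGD needs no further access, but it returns summaries and approximate draws, with no ELBO guarantee. We have not tested either method numerically.

## References

[1] J. Domke, G. Garrigos, R. Gower. Provable convergence guarantees for black-box variational inference. NeurIPS, 2023.

[2] J. Domke. Provable gradient variance guarantees for black-box variational inference. NeurIPS, 2019.

[3] K. Kim, Y.-A. Ma, T. Campbell, J. Gardner. Nearly dimension-independent convergence of mean-field black-box variational inference. NeurIPS, 2025.

[4] J. Ko, K. Kim, W. C. Kim, J. Gardner. Provably scalable black-box variational inference with structured variational families. ICML, 2024.

[5] B. Pearlmutter. Fast exact multiplication by the Hessian. Neural Computation, 1994.

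[6] K. Kim, J. Oh, K. Wu, Y.-A. Ma, J. Gardner. On the convergence of black-box variational inference. NeurIPS, 2023.

[7] M. Diao, K. Balasubramanian, S. Chewi, A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. ICML, 2023.

[8] K. Kim, Q. Fu, Y.-A. Ma, J. Gardner, T. Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.

[9] Z. Lai, Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.

[10] J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.

[11] J. Knollmüller, T. Enßlin. Metric Gaussian variational inference. arXiv:1901.11033.

[12] S. Bonnabel, M. Lambert, F. Bach. Low-rank plus diagonal approximations for Riccati-like matrix differential equations. arXiv:2407.03373.

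[13] M. Opper, C. Archambeau. The variational Gaussian approximation revisited. Neural Computation, 2009.

[14] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.

[15] Y. Wen, P. Vicol, J. Ba, D. Tran, R. Grosse. Flipout: efficient pseudo-independent weight perturbations on mini-batches. ICLR, 2018.

[16] M.-F. Bru. Wishart processes. Journal of Theoretical Probability, 1991.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[19] A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. Stochastic Processes and their Applications, 2019.

[20] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. Translation in Journal of Complexity, 2015.

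[21] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

# Appendix

## A Notation and standard facts

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\operatorname{Var}[X]=\mathbb E\|X-\mathbb EX\|^2$.

**Stein's identity.** For $u\sim\mathcal N(0,I)$ and $z=m+\Sigma^{1/2}u$, we have $\mathbb E[\nabla V(z)u^\top]=H\Sigma^{1/2}$. With cocoercivity of $\nabla V$, this gives

$$\operatorname{Var}[\nabla V(z)]\le\mathbb E\|\nabla V(z)-\nabla V(m)\|^2\le M\,\mathbb E\langle\nabla V(z)-\nabla V(m),z-m\rangle=M\operatorname{tr}(H\Sigma).\tag{6}$$

**Hermite expansion** [17, Chapters 3–4]. Let $\phi$ be a real, square-integrable function of a standard Gaussian vector. There are symmetric $k$-tensors $F_k$, with $F_1=\mathbb E[\phi(\xi)\xi]$, such that

$$\operatorname{Cov}(\phi(\xi),\phi(\xi'))=\sum_{k\ge1}\langle F_k,K^{\otimes k}F_k\rangle\tag{7}$$

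whenever $\xi,\xi'$ are jointly Gaussian and each standard, with symmetric cross-covariance $K$. In particular, $\operatorname{Var}[\phi]=\sum_k\|F_k\|^2$.

## B Proofs of the structural properties

In this section, $A=\Sigma^{1/2}$ and $z=m+Au$.

**Proof of Lemma 1.** Put $B=(A^{-1}\Sigma^*A^{-1})^{1/2}$ and $\widetilde H=AHA$. The vector $z^*=m^*+ABu$ has law $q^*$. Apply strong convexity of $V$ between $z$ and $z^*$, and take expectations using Stein's identity:

$$l(m^*,\Sigma^*)\ge l(m,\Sigma)+\langle g,m^*-m\rangle+\tfrac\mu2\|m^*-m\|^2+\operatorname{tr}(\widetilde H(B-I)).$$

The two terms involving $m^*-m$ sum to at least $-\|g\|^2/(2\mu)$. Also, $h(\Sigma^*)=h(\Sigma)-\log\det B$. Hence

$$f(m,\Sigma)-f^*\le\frac{\|g\|^2}{2\mu}+\operatorname{tr}\widetilde H-\big[\operatorname{tr}(\widetilde HB)-\log\det B\big].$$

Applying $x-\log x\ge1$ to the eigenvalues of $\widetilde H^{1/2}B\widetilde H^{1/2}$ shows that the bracket is at least $d+\log\det\widetilde H$. If $\lambda_i$ are the eigenvalues of $\widetilde H$, the matrix terms are therefore at most

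$$\sum_i(\lambda_i-1-\log\lambda_i)\le\sum_i(\lambda_i+\lambda_i^{-1}-2)=D.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $A'=A+\frac12\Delta A^{-1}$. Then

$$A'A'^\top=\Sigma+\Delta+\tfrac14\Delta\Sigma^{-1}\Delta\succeq\Sigma+\Delta.$$

By Jensen's inequality, adding independent centered noise cannot decrease the expectation of $V$. So $l(m+v,\Sigma+\Delta)\le\mathbb EV(m+v+A'u)$. Smoothness of $V$ around $z$ and Stein's identity bound this by

$$l(m,\Sigma)+\langle g,v\rangle+\tfrac12\langle H,\Delta\rangle+\tfrac M2\|v\|^2+\tfrac M8\|\Delta\|_\Sigma^2.$$

For the entropy, let $X=A^{-1}\Delta A^{-1}\succeq-I/2$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,

$$h(\Sigma+\Delta)-h(\Sigma)\le-\tfrac12\operatorname{tr}X+\tfrac12\operatorname{tr}X^2\le-\tfrac12\langle\Sigma^{-1},\Delta\rangle+2M\|\Delta\|_\Sigma^2.$$

The last step uses $\Sigma^{-1}\preceq4MI$. Add the two bounds. $\blacksquare$

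**The initial gap.** At $(m_0,I/(4M))$ we have $D\le4\kappa d$ and

$$\|g\|^2\le2\|\nabla V(m_0)\|^2+2M^2\cdot\frac{d}{4M}\le\tfrac52Md.$$

Lemma 1 and (4) then give

$$f(m_0,I/(4M))-f^*\le6\kappa d,\qquad\mu\|m_0-m^*\|^2\le12\kappa d.\tag{8}$$

## C Proofs for the estimators

**Proof of Theorem 3.** Write $A_k=I-H_k/M$, so that $0\preceq A_k\preceq\rho I$. Let $G_k=W_k+W_k^\top-I$.

*Spectrum.* We have $G_0=W_0^\top W_0$. For $k\ge1$, since $W_k-I=A_kW_{k-1}$,

$$G_k=W_k^\top W_k-(W_k-I)^\top(W_k-I)\succeq W_k^\top W_k-\rho^2W_{k-1}^\top W_{k-1}.$$

These inequalities telescope to $\sum_k\rho^{2(L-k)}G_k\succeq W_L^\top W_L\succeq0$. In the other direction, $\|W_k\|_{\rm op}\le\sum_{i\ge0}\rho^i=\kappa$, so $G_k\preceq(2\kappa-1)I$. Since $\sum_ka_k=1-\rho^{2L+2}\le1$,

$$I/(2M)\preceq S\preceq I/\mu.\tag{9}$$

*Mean.* With $\bar A=I-H/M$, independence gives $\mathbb EW_k=MH^{-1}(I-\bar A^{k+1})$. Therefore

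$$\mathbb ES=\frac{\rho^{2L+2}}{2M}I+H^{-1}\sum_ka_k(I-\bar A^{k+1}).$$

All matrices here commute. As $I/(2M)\preceq H^{-1}$, we get $\mathbb ES\preceq H^{-1}$. Moreover,

$$\sum_ka_k(1-\rho^{k+1})=(1-\rho^{L+1})(1-\rho^{L+2})\ge1-2\rho^L\ge1-\sigma/2,$$

so $\mathbb ES\succeq(1-\sigma/2)H^{-1}$.

*Square root.* We use [18, Thm. 8.2]. If a function is analytic and bounded by $B$ inside the Bernstein ellipse of parameter $\varrho$ around an interval, its degree-$r$ Chebyshev truncation has uniform error at most $2B\varrho^{-r}/(\varrho-1)$ on that interval.

For $\sqrt x$ on $[1/(2M),1/\mu]$, the ellipse through zero gives

$$\varrho=\frac{\sqrt{2\kappa}+1}{\sqrt{2\kappa}-1},\qquad B=\sqrt{2/\mu}.$$

Degree $r=O(\sqrt\kappa\log(2\kappa/\sigma))$ thus achieves relative error $\sigma/8$. Dividing by $1+\sigma/8$ yields a polynomial $P$ with $(1-\sigma/2)x\le P(x)^2\le x$ on the interval. By (9), $(1-\sigma/2)S\preceq R^2\preceq S$, and both matrix bounds follow.

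*Cost.* The vectors $x_k=W_kv$ satisfy $x_0=v$ and $x_k=v+A_kx_{k-1}$. For the transposes, set $y_L=a_Lv$ and $y_i=a_iv+A_{i+1}y_{i+1}$. Since $W_k=\sum_{i=0}^kA_k\cdots A_{i+1}$, we have $\sum_ka_kW_k^\top v=\sum_{i=0}^Ly_i$. So $Sv$ takes $2L$ products, and $Rv$ takes $r$ applications of $S$. $\blacksquare$

**Proof of Theorem 4.** Let $Q_j=\Sigma^{-1/2}C_jC_j^\top\Sigma^{-1/2}$. Then $\sum_jQ_j=I$ and $0\preceq Q_j\preceq I/b$. Define

$$\xi_i=\big(\Sigma^{-1/2}(z_{ik}-m)\big)_{k\le L}\in\mathbb R^{dL}.$$

Given all signs and row indices, the $\xi_i$ are jointly Gaussian and each is standard. This proves the first claim.

Fix $i\ne i'$. The conditional cross-covariance $K$ of $\xi_i$ and $\xi_{i'}$ is block diagonal. Each call contributes a block

$$\theta\theta'\sum_j\chi_{aj}\chi_{a'j}Q_j,$$

where $\theta,\theta',a,a'$ are independent and uniform. Hence $K$ is symmetric, $\|K\|_{\rm op}\le1$, and $K$ has the same law as $-K$. The columns of $\chi$ are orthogonal, so the expected square of a block is $\sum_jQ_j^2\preceq I/b$. Thus $\mathbb EK^2\preceq I/b$.

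By summing over orthonormal coordinates, we may take $\Phi$ real. Regard it as a function of $\xi$. Its conditional mean does not depend on the signs or indices, so (7) gives

$$\operatorname{Cov}(\Phi(Z_i),\Phi(Z_{i'}))=\sum_{k\ge1}\mathbb E\langle F_k,K^{\otimes k}F_k\rangle.$$

The term $k=1$ vanishes because $\mathbb EK=0$. For $k\ge2$, let $K_{(p)}$ denote $K$ acting on tensor index $p$. These are commuting symmetric contractions, and $F_k$ is a symmetric tensor. Consequently,

$$\langle F_k,K^{\otimes k}F_k\rangle\le\|K_{(1)}F_k\|\,\|K_{(2)}F_k\|=\langle F_k,K_{(1)}^2F_k\rangle,$$

whose expectation is at most $\|F_k\|^2/b$.

Each off-diagonal covariance is therefore at most $\operatorname{Var}[\Phi]/b$. Summing over all pairs $(i,i')$ proves the variance bound.

With auxiliary variables $\iota_i$, the off-diagonal covariances are those of the function $\mathbb E[\Phi\mid Z]$, whose variance is no larger than that of $\Phi$. $\blacksquare$

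## D Optimization proofs

**Proof of Theorem 7.** Every $\Sigma_t$ is at least $I/(4M)$, since it is a convex combination of such matrices. Condition on the past, drop the index $t$, and write $\tau=2d+D$.

Let $Y=H^{-1}-\Sigma$. Expanding the products gives

$$\langle H-\Sigma^{-1},Y\rangle=-D,\qquad D=\operatorname{tr}(HY\Sigma^{-1}Y)\ge\mu\|Y\|_\Sigma^2.$$

The bias $B=H^{-1}-\mathbb E\hat S$ satisfies $0\preceq B\preceq\sigma H^{-1}$, and hence $B^2\preceq\sigma^2H^{-1}/\mu$. It follows that

$$-\langle H-\Sigma^{-1},B\rangle\le\langle\Sigma^{-1},B\rangle\le\sigma\tau,\qquad\|B\|_\Sigma^2\le\sigma^2\tau/\mu.$$

Since $\mathbb E\hat S-\Sigma=Y-B$, Definition 5 yields

$$\mathbb E\|\hat S-\Sigma\|_\Sigma^2\le(2D+3\sigma\tau)/\mu.$$

Apply Lemma 2 with $v=-\eta\hat g/\mu$ and $\Delta=\eta(\hat S-\Sigma)\succeq-\eta\Sigma$. Writing $f^+$ for the next objective value,

$$\mathbb Ef^+-f\le-\frac\eta\mu\|g\|^2+\frac{\eta^2\kappa}{2\mu}\big(\|g\|^2+\sigma\mu\tau\big)+\frac\eta2(-D+\sigma\tau)+3\eta^2\kappa(2D+3\sigma\tau).$$

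Substitute $\eta\kappa=1/48$, and then use $\sigma\le1/8$:

$$\mathbb Ef^+-f\le-\frac\eta{2\mu}\|g\|^2-\frac{3\eta}8D+\eta\sigma\tau\le-\frac\eta4\Big(\frac{\|g\|^2}{2\mu}+D\Big)+2\eta\sigma d.$$

Lemma 1 now gives

$$\mathbb Ef^+-f^*\le(1-\eta/4)(f-f^*)+2\eta\sigma d.$$

Unroll this recursion and use (8). $\blacksquare$

**Proof of Theorem 9.** We use a synchronous coupling, as in analyses of Langevin algorithms [19]. The step specific to VI is (11).

*Reference process.* Let $H^*=(\Sigma^*)^{-1}$. Take $C^\circ_0$ with independent $\mathcal N(0,\Sigma^*/n)$ columns, and set

$$C^\circ_{t+1}=(I-\gamma H^*)C^\circ_t+\sqrt{2\gamma/n}\,(I-\gamma H^*/2)^{1/2}\,\Xi_t.$$

Its law does not change with $t$, because $(I-\gamma H^*)^2\Sigma^*+2\gamma I-\gamma^2H^*=\Sigma^*$.

View $e_t=(m_t-m^*,\,C_t-C_t^\circ)$ as a $d\times(n+1)$ matrix. Dropping $t$, put $\bar u=(1,u)$, $z=m+Cu$ and $z^\circ=m^*+C^\circ u$. Then $z^\circ\sim q^*$ and $z-z^\circ=e\bar u$. The next error is $e^+=e-\gamma X-\gamma\zeta+\nu$, where

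$$X=(\nabla V(z)-\nabla V(z^\circ))\bar u^\top,\qquad\zeta=\nabla V(z^\circ)\bar u^\top-(0,H^*C^\circ),$$

and $\nu$ is the difference of the two noise terms. The matrix $\nu$ is centered and independent of $(e,X,\zeta)$. Since $0\le1-\sqrt{1-x}\le x$ on $[0,1]$, we have $\mathbb E\|\nu\|_F^2\le\gamma^3M^2d/2$.

*Size of $\zeta$.* At the optimum, (6) gives $\mathbb E\|\nabla V(z^\circ)\|^2\le Md$. Expanding the square and using Stein's identity,

$$\mathbb E\|\zeta\|_F^2=(n+1)\,\mathbb E\|\nabla V(z^\circ)\|^2-\operatorname{tr}H^*\le(n+1)Md.\tag{10}$$

*Conditional mean of $\zeta$.* Let $\psi(x)=\nabla V(m^*+x)-H^*x$. Then

$$\bar\zeta:=\mathbb E_u\zeta=\mathbb E_u[\psi(C^\circ u)\bar u^\top].$$

The optimality conditions say that, under $\mathcal N(0,\Sigma^*)$, the function $\psi$ is $\nabla V(m^*+\cdot)$ with its Hermite components of degrees zero and one removed.

Take an independent copy $u'$ of $u$, and put $\omega=\langle u,u'\rangle/n$. Given $u$ and $u'$, the vectors $C^\circ u$ and $C^\circ u'$ have cross-covariance $\omega\Sigma^*$. By (7), there are numbers $c_k\ge0$ with $\sum_kc_k\le Md$ such that

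$$\mathbb E\|\bar\zeta\|_F^2=\sum_{k\ge2}c_k\,\mathbb E[(1+n\omega)\omega^k].$$

For even $k$, the expectation is at most $\mathbb E\omega^2=1/n$. For odd $k\ge3$, it is at most $n\mathbb E\omega^4\le3/n$. Therefore

$$\mathbb E\|\bar\zeta\|_F^2\le3Md/n.\tag{11}$$

*Recursion.* Cocoercivity gives $\|X\|_F^2\le(n+1)M\langle e,X\rangle$, and strong convexity gives $\mathbb E_u\langle e,X\rangle\ge\mu\|e\|_F^2$. Since $2\gamma(n+1)M\le1$,

$$\begin{aligned}\mathbb E\|e^+\|_F^2&\le\mathbb E\Big[\|e\|_F^2-\gamma\langle e,X\rangle-2\gamma\langle e,\bar\zeta\rangle+2\gamma^2\|\zeta\|_F^2+\|\nu\|_F^2\Big]\\&\le\mathbb E\Big[\big(1-\tfrac{\gamma\mu}2\big)\|e\|_F^2+\tfrac{2\gamma}\mu\|\bar\zeta\|_F^2+2\gamma^2\|\zeta\|_F^2+\|\nu\|_F^2\Big].\end{aligned}$$

By (8) and $\Sigma^*\preceq I/\mu$, we have $\mu\mathbb E\|e_0\|_F^2\le13\kappa d$. Unrolling with (10), (11) and $\gamma=1/(\mu n^2)$ yields

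$$\mu\mathbb E\|e_T\|_F^2\le13\kappa d\,e^{-T/(2n^2)}+\frac{12\kappa d}n+\frac{4(n+1)\kappa d}{n^2}+\frac{\kappa^2d}{n^4}\le\frac{31\kappa d}n.\qquad\blacksquare$$

## E Proofs of the VI guarantees

**Proof of Theorem 10.** With $\Sigma=CC^\top$, Algorithm 1 is covariance averaging with

$$\hat g=\frac1{bL}\sum_{i,k}\nabla V(z_{ik}),\qquad\hat S=\frac1b\sum_iR_i^2.$$

*The sampler applies.* Theorem 3 gives $I/(4M)\preceq\Sigma\preceq I/\mu$ at every iteration. An initial block has squared operator norm $1/(4Mb)$. A new block has squared norm at most $\eta/(b\mu)=1/(48Mb)$, and blocks only shrink afterwards. Thus $C_jC_j^\top\preceq\Sigma/b$ always, and Theorem 4 applies conditionally on the past.

*The estimator is relatively bounded.* For each $i$, the points $z_{i1},\dots,z_{iL}$ are independent draws from the current Gaussian. Hence $\mathbb E\hat g=g$. Theorem 3 gives the required lower bound on $\hat S$ and the bounds on $\mathbb E\hat S$.

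By Theorem 4, (6) and $L\ge\kappa$,

$$\operatorname{Var}[\hat g]\le\frac2b\cdot\frac ML\operatorname{tr}(H\Sigma)\le\sigma\mu(2d+D).$$

Apply Theorem 4 again in the norm $\|\cdot\|_\Sigma$. Since $R^4\preceq R^2/\mu$,

$$\mathbb E\|\hat S-\mathbb E\hat S\|_\Sigma^2\le\frac2b\operatorname{tr}(\Sigma^{-1}\mathbb ER^4)\le\frac\sigma\mu\operatorname{tr}(\Sigma^{-1}H^{-1})\le\frac\sigma\mu(2d+D).$$

So Definition 5 holds with $\sigma=2/b\le1/16$. Theorem 7 bounds the expected gap by $6\kappa d\,e^{-\Lambda}+16d/b\le\epsilon$.

*Cost.* There are at most $bT$ blocks that require queries. One call of Sample, or one product with $C$ or $C^\top$, therefore takes at most $2rLbT$ queries. The algorithm makes $LT$ calls and evaluates $bLT$ gradients. Substituting

$$L,T=O(\kappa\Lambda),\qquad r=O(\sqrt\kappa\,\Lambda),\qquad b=O(d/\epsilon)$$

gives both query bounds.

Each query is accompanied by $O(d)$ arithmetic. The Hadamard transforms add $O(dbT\log(bT))$ per call, which is also $O(dQ)$ in total. Storage is dominated by the $bLT$ points. $\blacksquare$

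**Proof of Corollary 11.** For Algorithm 1, let $s_i=\sqrt{\Sigma_{ii}}$, which is the norm of row $i$ of $\Sigma^{1/2}$. By the reverse triangle inequality and (4),

$$\mu\,\mathbb E\big[\|m-m^*\|^2+\|s-s^*\|^2\big]\le2\epsilon.$$

Given the output, Theorem 4 implies

$$\mathbb E(\hat s_i-s_i)^2\le\mathbb E(\hat s_i^2-s_i^2)^2/s_i^2\le4s_i^2/b.$$

So $\mu\mathbb E\|\hat s-s\|^2\le4d/b\le\epsilon/8$, and the total error is at most $4\epsilon+\epsilon/4$.

For Noisy-SGD, let $s^\circ$ be the vector of row norms of $C^\circ$. The same calculation with $n$ independent draws gives $\mu\mathbb E\|s^\circ-s^*\|^2\le2d/n$. Since $\|\hat s-s^\circ\|\le\|C_T-C^\circ\|_F$, Theorem 9 bounds the total by $2\epsilon+4d/n\le3\epsilon$. $\blacksquare$

**Proof of Corollary 12.** (a) Apply Theorem 10 to $V(z)+\frac{\epsilon}{2\Gamma}\|z-m_0\|^2$, which satisfies (2) with the stated $\kappa$. Its objective is at least $f$ everywhere, and at most $f^*+\epsilon/2$ at $q^*$.

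(b) Attach an independent uniform index $j$ to each point $z=z_{ik}$. Use the Hessian $\nabla^2V_j(z)$ and the gradient estimate $\nabla V_j(z)-\nabla V_j(m)+\nabla V(m)$. Theorem 3 applies unchanged. The gradient estimate is unbiased, and cocoercivity of each $\nabla V_j$ bounds its variance by $M\operatorname{tr}(H\Sigma)$, as in (6). Now repeat the proof of Theorem 10, using the last sentence of Theorem 4. $\blacksquare$

## F Proofs of the lower bounds

**Proof of Theorem 13(a).** We adapt Bakhvalov's argument with random bumps [20].

*One block of variables.* Let $k=\lceil\log_2N\rceil+1\ge2$, so that $2N\le2^k\le4N$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. For $\omega\in\{\pm1\}^k$, let

$$\psi_\omega(y)=\prod_{i\le k}\vartheta(k\omega_iy_i).$$

These functions have disjoint closed supports, one inside each orthant. With independent uniform signs $\theta_\omega$, define on $\mathbb R\times\mathbb R^k$

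$$\phi(x,y)=\alpha\sin(x)\sum_\omega\theta_\omega\psi_\omega(y),\qquad V(x,y)=\tfrac12(x^2+\|y\|^2)+\phi(x,y).$$

Every entry of $\nabla^2\phi$ is $O(\alpha k^2)$. Taking $\alpha=c_1k^{-7/2}$ with a small universal $c_1$ ensures

$$\|\nabla^2\phi\|_{\rm op}\le\beta:=\frac1{20\sqrt k}.$$

So $V$ has the required curvature, and $\nabla V(0)=0$.

For standard Gaussian $y$, we have $\mathbb E\vartheta(ky_1)\ge\frac12-\frac{0.4}k$ and $0\le\mathbb E[y_1\vartheta(ky_1)]\le0.4$. Hence

$$p_0:=\mathbb E\psi_\omega\ge2^{-k}/5,\qquad|\mathbb E\,\partial_i\psi_\omega|=|\mathbb E[y_i\psi_\omega]|\le2p_0.$$

*Locating the optimum.* Use the parameters $w=(m,\Sigma^{1/2})$, and let $w_0=(0,I)$. Then $\nabla f(w_0)=(\mathbb E\nabla\phi,\mathbb E\nabla^2\phi)$, with expectations under the standard Gaussian. Only entries with exactly one derivative in $x$ can be nonzero. The first is

$$X=\mathbb E\,\partial_x\phi=\alpha e^{-1/2}p_0\sum_\omega\theta_\omega,\qquad v:=\mathbb E_\theta X^2\ge\frac{c_2}{k^7N}.$$

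Each of the other $2k$ entries has second moment at most $4v$. So $\mathbb E_\theta\|\nabla f(w_0)\|^2\le9kv$.

Strong convexity gives $\|w^*-w_0\|\le2\|\nabla f(w_0)\|$. Optimality gives $m^*=-\mathbb E_{q^*}\nabla\phi$. Since $\nabla\phi$ is $\beta$-Lipschitz, it follows that $|m_x^*+X|\le\beta\|w^*-w_0\|$. Therefore

$$\mathbb E_\theta(m^*_x+X)^2\le36\beta^2kv=0.09\,v.$$

The same argument applies to the diagonal family, where $\nabla f(w_0)$ is replaced by its projection on a subspace.

*Information.* Take the sum of $\lfloor d/(k+1)\rfloor$ independent blocks on disjoint coordinates, and make any remaining coordinates standard Gaussian. The optimum is the product of the block optima. For dense Gaussians this follows from Lemma 1, since that product has $g=0$ and $D=0$. For diagonal Gaussians the objective separates.

The answer to a query depends on at most one sign in each block, determined by the orthant of the query. Reveal those signs. After $N$ queries, at least half the signs of each block are unrevealed, and they remain independent and uniform. Thus $\mathbb E(\hat m_x+X)^2\ge v/2$ in every block. The triangle inequality gives

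$$\mathbb E(\hat m_x-m_x^*)^2\ge(2^{-1/2}-0.3)^2\,v\ge0.16\,v.$$

Sum over the blocks, and choose signs for which the error is at least its average. $\blacksquare$

**Proof of Theorem 13(b).** We use rotational invariance, as in matrix-vector lower bounds such as [21]. Let $V(z)=\frac12z^\top(I+\Pi)z$, where $\Pi$ is a uniformly random orthogonal projection of rank $d/2$. Fix the algorithm's randomness.

The answers are determined by at most $2N$ adaptive products $\Pi v_i$, which we reveal. The space $U=\operatorname{span}\{v_i,\Pi v_i\}$ is $\Pi$-invariant and has dimension at most $4N\le d/4$.

Conjugating $\Pi$ by an orthogonal map that fixes $U$ pointwise preserves both its prior law and all revealed products. By induction over the products, the conditional law of $\Pi$ is invariant under these conjugations. So the conditional mean of $\Pi|_{U^\perp}$ is $\lambda I$ for some scalar $\lambda$.

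This restriction has at least $d/4$ eigenvalues equal to one and at least $d/4$ equal to zero. The conditional variance of $\Pi$ is therefore at least

$$\frac d4\big((1-\lambda)^2+\lambda^2\big)\ge\frac d8.$$

Finally, $(\Sigma^*)^{1/2}=I-(1-2^{-1/2})\Pi$. By (4) with $\mu=1$,

$$\mathbb Ef(\hat m,\hat\Sigma)-f^*\ge\frac12(1-2^{-1/2})^2\,\frac d8\ge\frac d{200}.$$

Averaging over the algorithm's randomness, some fixed $\Pi$ has at least this expected gap. $\blacksquare$
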